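# On Stability of M-stationary Points in MPCCs: A Proof by One Penalization

Claude

*Autonomous unpublished manuscript*

**Abstract** Červinka, Outrata and Pištěk proved that the M-stationarity map of a parameterized mathematical program with complementarity constraints and $C^2$ data has the Aubin property, provided that an associated perturbation mapping is calm and a second-order coderivative condition holds. Their proof rests on the Mordukhovich criterion and on a chain rule for limiting normals under calmness. We prove the same theorem from the definitions, by minimizing one penalty function. We also give direct proofs of their criterion for isolated calmness, of the versions for the reduced stationarity map, of necessity under a surjective Jacobian, and of the formulas for the cones that enter the criteria.

**Keywords** Complementarity constraints · M-stationarity · Aubin property · Isolated calmness · Quadratic penalty

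**Mathematics Subject Classifications** 90C31 · 90C33 · 49K40

## 1 Introduction

Scheel and Scholtes [14] studied how C-stationary points of mathematical programs with complementarity constraints (MPCCs) react to perturbations. For M-stationary points this question was treated by Červinka, Outrata and Pištěk [3]. They obtained a criterion for the isolated calmness of the stationarity map [3, Theorem 2] and, under a calmness assumption, a criterion for its Aubin property [3, Theorem 3]. The latter is the deeper statement, and we regard it as their main theorem.

Its proof in [3] has two stages. The limiting coderivative of the stationarity map is first estimated by the chain rule of Henrion, Jourani and Outrata [7, Theorem 4.1]. The estimate is then inserted into the Mordukhovich criterion [11], [13, Theorem 9.40]. The analytic work is contained in these two cited results. Nam and Lafferriere [12] simplified the proof of the second one, but their argument still passes through the distance function to the values of the map and the characterization of Lipschitz functions by singular subgradients. The finer directional criterion of Gfrerer and Outrata [6] also builds on the Mordukhovich criterion.

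We replace both stages, together with the proofs of the results they cite, by one unconstrained minimization. If the Aubin property fails, the minimizers of a suitable penalty function yield multipliers that nearly violate the coderivative condition. Calmness keeps them bounded, and any cluster point violates the condition exactly. The tools are compactness and Fermat's rule. No subdifferential calculus, variational principle or iteration is needed, and the stationarity map is never differentiated.

The ingredients are classical. Obtaining multipliers from a quadratic penalty is the method of McShane [10]; see also the proof of [13, Theorem 6.14]. The distance to a target plus a small multiple of the distance to a starting point is a standard test function in regularity theory, cf. [9]. Comparison with a nearby feasible point is the idea of Clarke's exact penalization [4, Proposition 2.4.3]. In nonlinear programming, error bounds are known to give bounded augmented Lagrangian multipliers [2]. Our contribution is to combine these ideas so that one minimizer does the work of both cited theorems. The criteria themselves are those of [3].

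Section 2 formulates the problem and the criteria. Section 3 evaluates the cones appearing in them. Section 4 contains the stability proofs and can be read directly after Section 2. Theorems 1–3 are numbered as their counterparts in [3].

All norms are Euclidean, $\mathbb B$ is the closed unit ball, $\mathbb R_{++}=(0,\infty)$ and $\mathbb R_{--}=(-\infty,0)$. Let $\Omega$ be closed and $c\in\Omega$. The *tangent cone* $T_\Omega(c)$ consists of all limits of $(c_k-c)/t_k$ with $c_k\in\Omega$ and $t_k\downarrow0$. Its polar is the *regular normal cone* $\widehat N_\Omega(c)$. The *limiting normal cone* is defined by
$$\operatorname{Gph}N_\Omega=\overline{\operatorname{Gph}\widehat N_\Omega}.$$
If $c$ is a point of $\Omega$ nearest to $a$, then $\langle a-c,c'-c\rangle\le\frac12\|c'-c\|^2$ for all $c'\in\Omega$, and hence
$$a-c\in\widehat N_\Omega(c).\tag{1}$$
The *limiting coderivative* of a closed-graph multifunction $Q$ is given by
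$$D^*Q(u,v)(w)=\{z\mid (z,-w)\in N_{\operatorname{Gph}Q}(u,v)\}.$$
Its graph, the set of all such quadruples $(u,v,w,z)$, is closed.

Let $\bar v\in Q(\bar u)$. Each of the following properties means that its inclusion holds for some $\ell\ge0$, some neighborhoods $\mathcal U$ of $\bar u$ and $\mathcal V$ of $\bar v$, and all $u,u'\in\mathcal U$:

- the *Aubin property* around $(\bar u,\bar v)$: $\ Q(u)\cap\mathcal V\subset Q(u')+\ell\|u-u'\|\mathbb B$;
- *calmness* at $(\bar u,\bar v)$: $\ Q(u)\cap\mathcal V\subset Q(\bar u)+\ell\|u-\bar u\|\mathbb B$;
- *isolated calmness* at $(\bar u,\bar v)$: $\ Q(u)\cap\mathcal V\subset \bar v+\ell\|u-\bar u\|\mathbb B$.

We call $\ell$ a modulus of the property.

## 2 Problem Statement and Preliminaries

For a parameter $p\in\mathbb R^s$, consider the following MPCC in $(x,y)\in\mathbb R^n\times\mathbb R^m$:
$$\text{minimize } f(p,x,y)\quad\text{subject to}\quad 0\in F(p,x,y)+N_{\mathbb R^m_+}(y).$$
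Here $f$ and $F$ are of class $C^2$. Put $\mathcal L=f+\langle\nu,F\rangle$, $A=\nabla_xF$ and $B=\nabla_yF$. The pair $(x,y)$ is M-stationary with multiplier $\nu\in\mathbb R^m$ if
$$\nabla_x\mathcal L=0,\qquad -\nabla_y\mathcal L\in D^*N_{\mathbb R^m_+}(y,-F)(\nu).$$
Set $\Lambda=\operatorname{Gph}D^*N_{\mathbb R^m_+}$ and
$$\xi=(x,y,\nu),\qquad \Psi=(\nabla_x\mathcal L,\ y,\ -F,\ \nu,\ -\nabla_y\mathcal L),\qquad \Omega=\{0\}\times\Lambda.\tag{2}$$
With $\omega=(p,\xi)$, the *stationarity map* and the *perturbation mapping* are
$$\mathcal S(p)=\{\xi\mid\Psi(p,\xi)\in\Omega\},\qquad M(z)=\{\omega\mid\Psi(\omega)+z\in\Omega\}.\tag{3}$$
Fix $\bar\omega=(\bar p,\bar\xi)\in\operatorname{Gph}\mathcal S$ and let $\bar c=\Psi(\bar\omega)$. The criterion of [3] for isolated calmness is
$$\nabla_\xi\Psi(\bar\omega)h\in T_\Omega(\bar c)\ \Longrightarrow\ h=0,\tag{4}$$
and the criterion for the Aubin property is
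$$\eta\in N_\Omega(\bar c),\quad\nabla_\xi\Psi(\bar\omega)^\top\eta=0\ \Longrightarrow\ \nabla_p\Psi(\bar\omega)^\top\eta=0.\tag{5}$$

To express them in the problem data, write $\bar c=(0,\bar\lambda)$ and denote the blocks of the Hessian of $\mathcal L$ at $\bar\omega$ by subscripts. Condition (4) says that only $(h_x,h_y,h_\nu)=0$ satisfies
$$\begin{gathered}\mathcal L_{xx}h_x+\mathcal L_{xy}h_y+A^\top h_\nu=0,\\ \big(h_y,\ -Ah_x-Bh_y,\ h_\nu,\ -\mathcal L_{yx}h_x-\mathcal L_{yy}h_y-B^\top h_\nu\big)\in T_\Lambda(\bar\lambda).\end{gathered}$$
With $\eta=(q^*,u^*,v^*,w^*,z^*)$ and $q^*\in\mathbb R^n$, condition (5) reads
$$\left.\begin{array}{l}0=\mathcal L_{xx}q^*-A^\top v^*-\mathcal L_{xy}z^*\\ 0=\mathcal L_{yx}q^*+u^*-B^\top v^*-\mathcal L_{yy}z^*\\ 0=Aq^*+w^*-Bz^*\\ (u^*,v^*,w^*,z^*)\in N_\Lambda(\bar\lambda)\end{array}\right\}\Longrightarrow\ \mathcal L_{px}q^*-(\nabla_pF)^\top v^*-\mathcal L_{py}z^*=0.$$
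In terms of the second-order limiting coderivative introduced in [3], the last premise is by definition $(u^*,v^*,w^*)\in D^{**}N_{\mathbb R^m_+}(\bar\lambda)(-z^*)$. These are conditions (24) and (25) of [3], after correcting a few misprints made there in writing out $\nabla\Psi$.

If $A$ is surjective at the reference point, [3] also considers the *reduced stationarity map* $\mathcal S^r$ and its perturbation mapping $M^r$. They again have the form (3), now with $\xi=(x,y)$ and $\Omega=\Lambda$. The mapping $\Psi$ is replaced by $\Psi^r$, which consists of the last four components of (2) evaluated at $\nu=-(AA^\top)^{-1}A\nabla_xf$. It is $C^1$ near the reference point. All our hypotheses and conclusions are local, so after multiplication by a smooth cut-off function we may regard $\Psi^r$ as defined everywhere.

## 3 Tangents and Normals to the Graph of $D^*N_{\mathbb R^m_+}$

This section serves only to make (4) and (5) explicit. We follow the idea of [3, Section 3], with sign patterns in place of the calculus of set differences used there. General unions of polyhedra are treated in [1, 8].

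Let $\Gamma$ be a finite union of sets $\Gamma_i$, each a product of factors from $\{\mathbb R,\mathbb R_+,\mathbb R_-,\{0\}\}$, and put $I(c)=\{i\mid c\in\Gamma_i\}$. Call $E\subset\Gamma$ a *cell* if it is a product of factors from $\{\mathbb R,\mathbb R_{++},\mathbb R_{--},\{0\}\}$ and $I(\cdot)$ is constant on it. Since $I(c)$ depends only on the signs of the coordinates of $c$, sorting the points of $\Gamma$ by these signs gives a finite partition into cells.

**Theorem 1** *On a cell $E$, the cones $T_{\Gamma_i}$ and $\widehat N_{\Gamma_i}$, $i\in I(E)$, are constant. For every finite partition $\mathcal E$ of $\Gamma$ into cells,*
$$\operatorname{Gph}T_\Gamma=\bigcup_{E\in\mathcal E}\Big(E\times\bigcup_{i\in I(E)}T_{\Gamma_i}(E)\Big),\qquad \operatorname{Gph}N_\Gamma=\bigcup_{E\in\mathcal E}\Big(\overline E\times\bigcap_{i\in I(E)}\widehat N_{\Gamma_i}(E)\Big).$$

*Proof* The cone $T_{\Gamma_i}(c)$ arises from $\Gamma_i$ by replacing the $j$th factor with $\mathbb R$ whenever $c_j\ne0$. On a cell $E\subset\Gamma_i$, the sign of $c_j$ can vary only if the $j$th factor of $E$, and thus of $\Gamma_i$, is already $\mathbb R$. This proves constancy.

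Near $c$, the set $\Gamma$ coincides with $c+\bigcup_{i\in I(c)}T_{\Gamma_i}(c)$, which gives the first formula. Taking polars and then the closure of the graph gives the second. $\square$

For $\Gamma=\operatorname{Gph}Q$, the change of coordinates $(u,v,z,-w)\mapsto(u,v,w,z)$ turns the second formula into the formula for $\operatorname{Gph}D^*Q$ in [3, Theorem 1]. Moreover, since $\Gamma$ coincides near $c$ with $c+T_\Gamma(c)$, the tangent cone to a product of such sets is the product of the tangent cones. By taking polars and limits, the same holds for both normal cones.

The graph of $N_{\mathbb R_+}$ splits into the cells $\mathbb R_{++}\times\{0\}$, $\{0\}\times\mathbb R_{--}$ and $\{(0,0)\}$. The regular normal cones there are $\{0\}\times\mathbb R$, $\mathbb R\times\{0\}$ and $\mathbb R_-\times\mathbb R_+$, respectively. Writing products as tuples, we obtain $K:=\operatorname{Gph}D^*N_{\mathbb R_+}=K_1\cup K_2\cup K_3$, where
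$$K_1=(0,0,\mathbb R_-,\mathbb R_-),\qquad K_2=(\mathbb R_+,0,\mathbb R,0),\qquad K_3=(0,\mathbb R_-,0,\mathbb R).$$
A second application of Theorem 1 gives the following table.

| Cell | $T_K$ | $\widehat N_K$ | $N_K$ |
|---|---|---|---|
| $(\mathbb R_{++},0,\mathbb R,0)$ | $(\mathbb R,0,\mathbb R,0)$ | $C_1=(0,\mathbb R,0,\mathbb R)$ | $C_1$ |
| $(0,\mathbb R_{--},0,\mathbb R)$ | $(0,\mathbb R,0,\mathbb R)$ | $C_2=(\mathbb R,0,\mathbb R,0)$ | $C_2$ |
| $(0,0,\mathbb R_{--},\mathbb R_{--})$ | $(0,0,\mathbb R,\mathbb R)$ | $C_3=(\mathbb R,\mathbb R,0,0)$ | $C_3$ |
| $(0,0,\mathbb R_{--},0)$ | $(0,0,\mathbb R,\mathbb R_-)\cup K_2$ | $C_4=(\mathbb R_-,\mathbb R,0,\mathbb R_+)$ | $C_1\cup C_3\cup C_4$ |
| $(0,0,0,\mathbb R_{--})$ | $(0,0,\mathbb R_-,\mathbb R)\cup K_3$ | $C_5=(\mathbb R,\mathbb R_+,\mathbb R_+,0)$ | $C_2\cup C_3\cup C_5$ |
| $(0,0,\mathbb R_{++},0)$ | $K_2$ | $C_6=(\mathbb R_-,\mathbb R,0,\mathbb R)$ | $C_6$ |
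| $(0,0,0,\mathbb R_{++})$ | $K_3$ | $C_7=(\mathbb R,\mathbb R_+,\mathbb R,0)$ | $C_7$ |
| $(0,0,0,0)$ | $K$ | $C_8=(\mathbb R_-,\mathbb R_+,0,0)$ | $C_3\cup C_6\cup C_7$ |

The last column collects the regular normal cones of all cells whose closure contains the given one. It is shortened by means of $C_1\cup C_4\subset C_6$, $C_2\cup C_5\subset C_7$ and $C_8\subset C_3$.

If the coordinates are grouped into quadruples $(u_i,v_i,w_i,z_i)$, then $\Lambda=K^m$. Thus $T_\Lambda$ and $N_\Lambda$ are products of entries of the table. This is formula (15) of [3], where the last coordinate of a normal is written as $-z^*$.

## 4 Qualitative Stability of Stationarity Maps

In this section $\Psi$ is any $C^1$ mapping between Euclidean spaces, $\Omega$ is any closed set, $\mathcal S$ and $M$ are given by (3), and $\bar c=\Psi(\bar\omega)\in\Omega$. Each statement therefore applies to both stationarity maps. In particular, Theorem 2 gives [3, Theorems 2 and 4], Theorem 3 gives [3, Theorems 3 and 5], and Corollary 1 gives [3, Corollaries 1 and 2].

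Isolated calmness needs only the usual argument with difference quotients, cf. [5, Theorem 4C.1].

**Theorem 2** *If (4) holds, then $\mathcal S$ is isolatedly calm at $\bar\omega$.*

*Proof* Otherwise there are points $\omega_k=(p_k,\xi_k)\to\bar\omega$ in $\operatorname{Gph}\mathcal S$ with $t_k:=\|\xi_k-\bar\xi\|>k\|p_k-\bar p\|$. Along a subsequence, $(\omega_k-\bar\omega)/t_k\to(0,h)$ with $\|h\|=1$. Then
$$\nabla_\xi\Psi(\bar\omega)h=\lim\,(\Psi(\omega_k)-\bar c)/t_k\in T_\Omega(\bar c),$$
contrary to (4). $\square$

We now prove the main theorem.

**Theorem 3** *If $M$ is calm at $(0,\bar\omega)$ and (5) holds, then $\mathcal S$ has the Aubin property around $\bar\omega$.*

*Proof* Suppose that the Aubin property fails. Then for each integer $k\ge1$ there are $a_k,b_k\in\bar p+k^{-2}\mathbb B$ and $\zeta_k\in\mathcal S(a_k)$ with $\|\zeta_k-\bar\xi\|\le1/k$ such that $\mathcal S(b_k)$ misses the ball
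$$D_k:=\zeta_k+kt_k\mathbb B,\qquad\text{where } t_k:=\|a_k-b_k\|\le2/k^2.$$

*Step 1: the minimization.* The residual $r(\omega):=\operatorname{dist}(\Psi(\omega),\Omega)$ is continuous, and it is positive on the compact set $\{b_k\}\times D_k$. Choose $\rho_k>0$ such that $\rho_kr^2>t_k$ on this set. Put
$$\varphi_k(p,\xi):=\|p-b_k\|+\tfrac1k\|\xi-\zeta_k\|,$$
and let $\omega_k=(p_k,\xi_k)$ be a global minimizer of the continuous coercive function $\varphi_k+\rho_kr^2$. This function equals $t_k$ at $(a_k,\zeta_k)$, so
$$\|p_k-b_k\|\le t_k,\qquad \xi_k\in D_k,\qquad \rho_kr(\omega_k)^2\le t_k.$$
The first two relations give $\omega_k\to\bar\omega$. The last two give $p_k\ne b_k$, by the choice of $\rho_k$.

*Step 2: the multipliers.* Let $c_k$ be a point of $\Omega$ nearest to $\Psi(\omega_k)$. Then $c_k\to\bar c$ and, by (1),
$$\eta_k:=2\rho_k\big(\Psi(\omega_k)-c_k\big)\in\widehat N_\Omega(c_k).$$
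Since $r\le\|\Psi(\cdot)-c_k\|$ with equality at $\omega_k$, the point $\omega_k$ also minimizes $\varphi_k+\rho_k\|\Psi(\cdot)-c_k\|^2$. The second term is smooth, with gradient $\nabla\Psi(\omega_k)^\top\eta_k$ at $\omega_k$. The first term has a unit gradient with respect to $p$ there, because $p_k\neq b_k$, and it is $\frac1k$-Lipschitz in $\xi$. Minimality in $p$ and in $\xi$ therefore yields
$$\|\nabla_p\Psi(\omega_k)^\top\eta_k\|=1,\qquad\|\nabla_\xi\Psi(\omega_k)^\top\eta_k\|\le\tfrac1k.\tag{6}$$

*Step 3: the bound.* Let $L$ be a calmness modulus of $M$. As $\omega_k\in M(c_k-\Psi(\omega_k))$, for large $k$ there is $\omega_k'\in M(0)$ with $\|\omega_k'-\omega_k\|\le Lr(\omega_k)$. We have $r(\omega'_k)=0$ and $\varphi_k$ is $2$-Lipschitz, so the minimality in Step 1 gives
$$\rho_kr(\omega_k)^2\le\varphi_k(\omega_k')-\varphi_k(\omega_k)\le2Lr(\omega_k).$$
Hence $\|\eta_k\|=2\rho_kr(\omega_k)\le4L$, and $(\eta_k)$ has a cluster point $\eta\in N_\Omega(\bar c)$. By (6), $\nabla_\xi\Psi(\bar\omega)^\top\eta=0$ and $\|\nabla_p\Psi(\bar\omega)^\top\eta\|=1$. This contradicts (5). $\square$

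**Corollary 1** *With no calmness assumption, $\mathcal S$ has the Aubin property around $\bar\omega$ if*
$$\eta\in N_\Omega(\bar c),\quad\nabla_\xi\Psi(\bar\omega)^\top\eta=0\ \Longrightarrow\ \eta=0.\tag{7}$$

*Proof* If the Aubin property fails, Steps 1 and 2 still give (6). Its first part keeps $\|\eta_k\|$ away from zero. By its second part, any cluster point of $\eta_k/\|\eta_k\|$ then violates (7). $\square$

It is noted in [3] that the criteria are exact when the Jacobian is surjective. For this we need only the classical inverse function theorem.

**Proposition 1** *Let $\nabla\Psi(\bar\omega)$ be surjective. Then (4) is equivalent to the isolated calmness of $\mathcal S$ at $\bar\omega$, and (5) is equivalent to its Aubin property around $\bar\omega$.*

*Proof* Under surjectivity (5) implies (7), so sufficiency follows from Theorem 2 and Corollary 1. For necessity, choose a linear map $P$ such that $\Theta=(\Psi,P)$ has an invertible Jacobian at $\bar\omega$. Then $\Theta$ has a local $C^1$ inverse.

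Let $\nabla_\xi\Psi(\bar\omega)h=\lim(c_k-\bar c)/t_k$ with $c_k\in\Omega$ and $t_k\downarrow0$. For large $k$, the points
$$\Theta^{-1}\big(c_k,P(\bar p,\bar\xi+t_kh)\big)=\bar\omega+t_k(0,h)+o(t_k)$$
lie in $\operatorname{Gph}\mathcal S$. Isolated calmness thus forces $h=0$, which is (4).

Now let $\mathcal S$ have the Aubin property with modulus $\ell$, and let $\eta=\lim\eta_k$ with $\eta_k\in\widehat N_\Omega(c_k)$ and $c_k\to\bar c$ in $\Omega$. The points $\omega_k=\Theta^{-1}(c_k,P\bar\omega)$ lie in $\operatorname{Gph}\mathcal S$ and tend to $\bar\omega$. Fix a large $k$ and a unit vector $e$ in the parameter space. For each small $t>0$ there is $h_t\in\ell\mathbb B$ with $\omega_k+t(e,h_t)\in\operatorname{Gph}\mathcal S$. A cluster point $h$ of $h_t$ as $t\downarrow0$ satisfies $\nabla\Psi(\omega_k)(e,h)\in T_\Omega(c_k)$. Consequently,
$$\langle\nabla_p\Psi(\omega_k)^\top\eta_k,e\rangle\le\ell\,\|\nabla_\xi\Psi(\omega_k)^\top\eta_k\|.$$
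Maximizing over $e$ and letting $k\to\infty$ gives (5). $\square$

Calmness was used only in Step 3, but it cannot be omitted from Theorem 3.

*Example 1* Let $p,x,y\in\mathbb R$, $f=\frac13x^3+p^2x+y$ and $F\equiv1$. Then $\Psi=(x^2+p^2,\,y,\,-1,\,\nu,\,-1)$, so $\mathcal S(0)=\{0\}$ and $\mathcal S(p)=\emptyset$ for $p\ne0$. The Aubin property fails around $\bar\omega=0$, although (5) holds because $\nabla_p\Psi(0)=0$.

## 5 Conclusion

The stability criteria of [3] follow, under their original hypotheses, without computing any generalized derivative of the stationarity maps. For the Aubin property, one penalized minimization produces the multipliers and one comparison with a feasible point bounds them. Apart from the closedness of $\Lambda$, the complementarity structure matters only in evaluating the cones. Indeed, if $\Psi$ is the identity and $\Omega$ is the closed graph of an arbitrary multifunction, then $M(z)=\Omega-z$ is calm, and Theorem 3 becomes the sufficiency part of the Mordukhovich criterion in finite dimensions.

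## References

1. Adam, L., Červinka, M., Pištěk, M.: Normally admissible stratifications and calculation of normal cones to a finite union of polyhedral sets. Set-Valued Var. Anal. **24**(2), 207–229 (2016)
2. Andreani, R., Haeser, G., Prado, R.W., Secchin, L.D.: Primal-dual global convergence of an augmented Lagrangian method under the error bound condition. Preprint, Optimization Online (2025, revised 2026)
3. Červinka, M., Outrata, J.V., Pištěk, M.: On stability of M-stationary points in MPCCs. Set-Valued Var. Anal. **22**(3), 575–595 (2014)
4. Clarke, F.H.: Optimization and Nonsmooth Analysis. Wiley, New York (1983)
5. Dontchev, A.L., Rockafellar, R.T.: Implicit Functions and Solution Mappings. Springer, Heidelberg (2009)
6. Gfrerer, H., Outrata, J.V.: On Lipschitzian properties of implicit multifunctions. SIAM J. Optim. **26**(4), 2160–2189 (2016)
7. Henrion, R., Jourani, A., Outrata, J.V.: On the calmness of a class of multifunctions. SIAM J. Optim. **13**(2), 603–618 (2002)
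8. Henrion, R., Outrata, J.V.: On calculating the normal cone to a finite union of convex polyhedra. Optimization **57**(1), 57–78 (2008)
9. Ioffe, A.D.: Metric regularity. Theory and applications – a survey. arXiv:1505.07920 (2015)
10. McShane, E.J.: The Lagrange multiplier rule. Amer. Math. Monthly **80**, 922–925 (1973)
11. Mordukhovich, B.S.: Sensitivity analysis in nonsmooth optimization. In: Field, D.A., Komkov, V. (eds.) Theoretical Aspects of Industrial Design, pp. 32–46. SIAM, Philadelphia (1992)
12. Nam, N.M., Lafferriere, G.: Lipschitz properties of nonsmooth functions and set-valued mappings via generalized differentiation and applications. arXiv:1302.1794 (2013)
13. Rockafellar, R.T., Wets, R.J.-B.: Variational Analysis. Springer, Berlin (1998)
14. Scheel, H., Scholtes, S.: Mathematical programs with complementarity constraints: stationarity, optimality, and sensitivity. Math. Oper. Res. **25**(1), 1–22 (2000)
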